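Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Sample Size for Variable Screening by Orthogonal Matching Pursuit with Correlated Gaussian Predictors

Variable screening should retain every relevant predictor even when the dimension $d$ far exceeds the sample size $n$. This article determines, with its leading constant, the sample size at which unmodified orthogonal matching pursuit (OMP) does so. Suppose there are $d_0$ relevant predictors with coefficients of size at least $b$, the noise variance is $\sigma^2$, and the correlation matrix has no eigenvalue below $\phi$. When an explicit second-order term is negligible, the worst-case threshold in ultra-high dimension is $2\{d_0/\phi+\sigma^2/(\phi b)^2\}\log d$. Above it, OMP finds all relevant predictors within $\lceil 5d_0/\phi\rceil$ steps and the extended BIC retains them, with no irrepresentable condition. Below it, the entire solution path can miss every relevant predictor. The second-order term cannot be dropped, and it completes the range of growth exponents for which OMP is screening consistent.

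## 1. Introduction

A screening method reduces a very long list of predictors to a short list that still contains the true model. Xie, Li, Shi, and Lu [1] proved this property for OMP. They assume a well-conditioned covariance matrix and a bounded coefficient vector, with $\log d=O(n^{\xi})$, $d_0=O(n^{\xi_0})$, and smallest coefficient of order at least $n^{-\xi_{\min}}$. Their main theorem finds the true model within $O(n^{\xi_0+4\xi_{\min}})$ steps when $\xi+6\xi_0+12\xi_{\min}<1$.

This article replaces that sufficient condition by a threshold,

$$n^*=2\Big(\frac{d_0}{\phi}+\frac{\sigma^2}{\phi^2b^2}\Big)\log d. \tag{1}$$

The smallest eigenvalue may tend to zero and the coefficients may be arbitrarily large. The largest eigenvalue enters only a second-order term, and only through its logarithm.

Two standard arguments are unavailable at this sample size. A union bound over all models of size $5d_0/\phi$ has an exponent that can exceed $n$. OMP also selects irrelevant predictors when the design is correlated, so it cannot be compared with an oracle run confined to the true model. The proof instead represents the whole solution path exactly by one Brownian motion, and shows that the path stays in a small deterministic tree of models.

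Section 2 reviews earlier work. Section 3 states the main results, and Section 4 analyzes two designs that show their sharpness. Section 5 concludes. The proofs are in the Appendix.

## 2. Literature Review

Fan and Lv [2] introduced sure screening. Wang [3] established it for forward regression with the extended BIC of Chen and Chen [4], and [1] adapts his argument to OMP. Ing and Lai [5] also obtained screening and selection results for OMP.

Zhang [6] proved that $O(d_0\kappa\log(2\kappa))$ steps of OMP give an accurate estimate, where $\kappa$ is a restricted condition number. Somani et al. [7] gave support recovery results and lower bounds in this setting. Axiotis and Sviridenko [8] reached model size $O(d_0\kappa)$ with a different algorithm. For well-conditioned Gaussian designs, these analyses give screening when $n\ge Cd_0(1+\sigma^2/b^2)\log d$, that is, when $\xi+\xi_0+2\xi_{\min}<1$. There the sparsity and the noise-to-signal ratio multiply, whereas in (1) they add.

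Sharper results require more of the design. For independent predictors and a diverging signal-to-noise ratio, Fletcher and Rangan [9] showed that $(2+\eta)d_0\log d$ observations suffice for OMP. Joseph [10] treated finite signal-to-noise ratios and correlated predictors under an irrepresentable condition. Wainwright's thresholds for the Lasso [11] use the same kind of condition. These three papers recover the support exactly, which is a stronger conclusion under stronger assumptions. I am not aware of a published exact screening threshold for OMP under general correlation.

Several ideas below are borrowed. Brownian motion was introduced into the analysis of OMP in [9], for the irrelevant columns along an oracle run. Adaptive Gaussian conditioning is familiar from approximate message passing [12]. The inequality $g_S^2\ge Q_S/A$ in Lemma 2 is the usual one-step bound for greedy selection [6]. The truncated low-degree calculation follows the approach of Bandeira et al. [13], who found sharp constants for independent predictors. Negatively spiked designs were used as hard regression instances in [14, 15].

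## 3. Screening by OMP

### 3.1. Model and Technical Conditions

Consider

$$y=X\beta+\varepsilon, \tag{2}$$

where $X$ is $n\times d$ with columns $X_j$, and $n\ge2$. Let $T=\{j:\beta_j\ne0\}$, $d_0=|T|\ge1$, and $\beta_{\min}=\min_{j\in T}|\beta_j|$. All parameters may depend on $n$.

**(C1) Normality.** The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma_{jj}=1$. The noise $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$. This is the Gaussian setting of [3], on which [1] builds.

**(C2) Covariance matrix.** $0<\phi\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\Lambda$.

**(C3) Regression coefficients.** $\beta_{\min}\ge b>0$.

Define

$$A=\frac{d_0}{\phi},\quad R=\frac{\sigma^2}{\phi^2b^2},\quad L=\log(n\Lambda),\quad W=A+R+\phi R\min(A,R)\log^2\Big(2+\frac AR\Big). \tag{3}$$

Thus $n^*=2(A+R)\log d$. The last condition involves a number $\eta\in(0,1)$ and a sufficiently large constant $C_\eta$ depending only on $\eta$.

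**(C4) Sample size.**

$$n\ge(1+\eta)n^*+C_\eta LW. \tag{4}$$

### 3.2. OMP Algorithm

Start with $S^{(0)}=\emptyset$. Given $S^{(k)}$, let $r_k$ be the least squares residual of $y$ on these columns, and set

$$a_{k+1}=\arg\max_{j\notin S^{(k)}}|X_j^\top r_k|,\qquad S^{(k+1)}=S^{(k)}\cup\{a_{k+1}\}.$$

The path ends after $\min(n,d)$ steps and is held constant thereafter. The residual sum of squares of a model $S$ is $\mathrm{RSS}(S)$.

### 3.3. Theoretical Properties

Two lemmas are needed, and both use the population geometry. Choose unit vectors $v_0,\dots,v_d\in\mathbb R^{d+1}$ such that $\langle v_i,v_j\rangle=\Sigma_{ij}$ for $i,j\ge1$ and $v_0$ is orthogonal to the others. Put $w=\sum_{j\in T}\beta_jv_j+\sigma v_0$. Then $X_j=Gv_j$ and $y=Gw$ for a matrix $G$ with independent standard normal entries.

For a model $S$, let $w_S$ be the component of $w$ orthogonal to $\{v_j:j\in S\}$. Put

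$$Q_S=\|w_S\|^2-\sigma^2,\qquad \tau_S=\|w_S\|^{-2},\qquad p_S=\tau_Sw_S.$$

Let $\Pi_S$ be the projection onto $H_S=\mathrm{span}(w,v_j:j\in S)$. A subscript $k$ abbreviates $S^{(k)}$. Finally, put

$$t_k=1/\mathrm{RSS}_k,\qquad t_{-1}=0,\qquad h_k=t_kG^\top r_k.$$

OMP maximizes the absolute value of the *score* $\langle v_j,h_k\rangle=t_kX_j^\top r_k$.

**Lemma 1.** *Assume (C1) and (C2). On an extension of the probability space there are a standard Brownian motion $B$ in $\mathbb R^{d+1}$ and variables $\chi_k\sim\chi^2_{n-k}$, all independent, such that for $0\le k\le\min(n-1,d)$,*

$$h_k=p_k+(I-\Pi_k)B(t_k), \tag{5}$$

$$t_0=\frac{\tau_0}{\chi_0},\qquad t_k=t_{k-1}+\frac{\langle v_{a_k},h_{k-1}\rangle^2}{\chi_k\|(I-\Pi_{k-1})v_{a_k}\|^2}\quad(k\ge1). \tag{6}$$

*Let $M(0)=0$ and $dM=(I-\Pi_k)\,dB$ on $(t_{k-1},t_k]$. Then $\psi_k=h_k-M(t_k)$ satisfies*

$$\psi_k=p_k-\Pi_kM(t_k),\qquad \Pi_l\psi_k=\psi_l\ \ (l\le k),\qquad \|\psi_k\|^2=\sum_{i\le k}\chi_i(t_i-t_{i-1}). \tag{7}$$

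**Lemma 2.** *Assume (C2) and (C3). For $T\not\subset S$, put $g_S=Q_S/\|\beta_{T\setminus S}\|_1$. Then*

$$Q_S\ge\phi\|\beta_{T\setminus S}\|^2,\qquad g_S\ge\phi b,\qquad g_S^2\ge \frac{Q_S}A,\qquad \tau_Sg_S^2\ge\frac1{A+R}. \tag{8}$$

*Suppose further that none of $S_0,\dots,S_{k-1}$ contains $T$, and that numbers $E_0\ge\dots\ge E_k\ge0$ satisfy $E_l\le Q_{S_l}$ and $E_l-E_{l+1}\ge\theta g_{S_l}^2$ for all $l<k$, with $\theta>0$. Then $k\le4A/\theta$.*

The main result is nonasymptotic.

**Theorem 1.** *Under model (2) and conditions (C1)–(C4),*

$$P\big(T\subset S^{(\lceil5d_0/\phi\rceil)}\big)\ge1-1/n.$$

The same condition suffices for the criterion used in [1, 3],

$$\mathrm{BIC}(S)=\log\{\mathrm{RSS}(S)/n\}+|S|(\log n+2\log d)/n.$$

**Theorem 2.** *Under (C1)–(C4), with probability at least $1-1/n$, the conclusion of Theorem 1 holds and $\mathrm{BIC}(S^{(k)})$ decreases strictly until $T\subset S^{(k)}$. Hence the first local minimizer of BIC along the path contains $T$. So does the minimizer over any initial segment of at least $\lceil5A\rceil$ steps.*

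Together with the examples of Section 4, Theorem 1 gives the exact threshold. Let $\pi_k$ be the infimum of $P(T\subset S^{(k)})$ over all models satisfying (C1)–(C3) with given $d,d_0,\sigma,b,\phi,\Lambda$.

**Corollary 1.** *Let $n\to\infty$ with $d_0\ge2$, $\Lambda\ge2$, $\log d_0=o(\log d)$, and $LW=o(n^*)$. For every fixed $\eta\in(0,1)$,*

$$n\ge(1+\eta)n^*\ \Longrightarrow\ \pi_{\lceil5A\rceil}\to1,\qquad n\le(1-\eta)n^*\ \Longrightarrow\ \pi_n\to0.$$

Since $\log^2(2+x)\le C(1+x)$, the condition $LW=o(n^*)$ holds whenever

$$\log(n\Lambda)\,\big[1+\min\{d_0,\sigma^2/(\phi b^2)\}\big]=o(\log d).$$

If $\log d\asymp n^\xi$ and $\Lambda$ is polynomial in $n$, this covers bounded $d_0$ at every signal strength. It also covers bounded $\sigma^2/(\phi b^2)$ with $d_0$ as large as order $n/\log d$.

The next corollary is stated in the parametrization of [1].

**Corollary 2.** *Fix $c>1$, $\nu\ge2$, $\nu_\beta>0$, $\xi>0$, and $\xi_0,\xi_{\min}\ge0$. Consider models satisfying (C1) with $\sigma\le1$, spectrum of $\Sigma$ in $(1/c,c)$, $\log d\le\nu n^\xi$, $d_0\le\nu n^{\xi_0}$, and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$. Put*

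$$\zeta=\max\{\xi+\xi_0,\ \ \xi+2\xi_{\min},\ \ 2\xi_{\min}+\min(\xi_0,2\xi_{\min})\}.$$

*If $\zeta<1$, then $P(T\subset S^{(\lceil5cd_0\rceil)})\to1$ uniformly. If $\zeta>1$, some sequence of these models has $P(T\subset S^{(n)})\to0$.*

## 4. Analysis of Extremal Examples

### 4.1. Setup

In place of simulations, two designs are analyzed rigorously. In each, the predictors outside a set $J\supset T$ are independent standard normal variables, independent of those in $J$.

**Example 1 (negatively correlated relevant predictors).** Let $J=T$ and $d_0\ge2$. Give each relevant predictor coefficient $b$, and each pair of them correlation $-(1-\phi)/(d_0-1)$. Then $\lambda_{\min}(\Sigma)=\phi$ and $\lambda_{\max}(\Sigma)\le2$. Each relevant predictor has covariance $\phi b$ with the response, and squared correlation $1/(A+R)$.

**Example 2 (cancellation by selection bias).** Fix an integer $q\ge10$ and put

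$$\rho=1/q,\qquad \vartheta=\rho(1+\rho),\qquad \omega=1-q\vartheta^2,\qquad \kappa=(1+16\rho^2)^{-1/2}.$$

For an integer $m\ge1$, take orthonormal vectors $f_0,\dots,f_{mq}$, $z_1,z_1',\dots,z_m,z_m'$, and $z_*$, all orthogonal to $v_0$. Write

$$z_i^\pm=\sqrt{(1+\rho)/2}\,z_i\pm\sqrt{(1-\rho)/2}\,z_i'.$$

The set $J$ consists of a *chain* $u_l$, a pair of *twins* $v_i^\pm$ for each block $i\le m$, and a *weak predictor* $v_*$:

$$u_0=f_0,\qquad u_l=\kappa(f_l-4\rho f_{l-1})\quad(1\le l\le mq),$$

$$v_i^\pm=\kappa\Big(\vartheta\sum_{l=(i-1)q+1}^{iq}f_l+\sqrt\omega\,z_i^\pm-4\rho f_{(i-1)q}\Big),\qquad v_*=\frac\rho{\sqrt m}\sum_{i=1}^mz_i+\sqrt{1-\rho^2}\,z_*.$$

The response is $w=w^0+\beta_*v_*$, where $w^0=m^{-1/2}\sum_{l=0}^{mq}f_l+v_0$ and

$$\beta_*=\frac{\lambda}{\varpi\sqrt m}\sum_{i=1}^m\sqrt{\frac{2\theta_i}\pi},\qquad \theta_i=\frac1{n\{1+(m-i+1)q/m\}},$$

with $\lambda=\rho\sqrt{1-\rho^2}/2$ and $\varpi=1-\rho^2(1+\rho)/2$.

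Back substitution shows that every chain predictor has a coefficient in $[m^{-1/2},2m^{-1/2}]$. The twins are irrelevant. Thus $\sigma=1$, $d_0=mq+2$, and $\beta_*\asymp\sqrt{m/n}$.

The linear map sending the orthonormal vectors $f_l$, $(z_i\pm z_i')/\sqrt2$, $z_*$ to $u_l$, $v_i^\pm$, $v_*$ differs from the identity by $O(\sqrt\rho)$ in operator norm. So for any $c>1$, the spectrum of $\Sigma$ lies in $(1/c,c)$ once $q$ is large.

### 4.2. Results

Both lower bounds rest on the fact that a path which has stalled does not recover.

**Lemma 3.** *Let the predictors outside $J$ be as in Section 4.1, with $n\to\infty$ and $\log(n|J|)=o(\log d)$. Fix $\eta\in(0,1)$, and let $k_0<n$ be deterministic. Outside an event of probability $o(1)$, the inequality*

$$\max_{j\in J}|\langle v_j,h_{k_0}\rangle|\le(1-\eta)\sqrt{2t_{k_0}\log d}$$

*implies that none of $a_{k_0+1},\dots,a_n$ belongs to $J$.*

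**Theorem 3.** *In Example 1, let $n\to\infty$, $\log(nd_0)=o(\log d)$, and $n\le(1-\eta)n^*$ for a fixed $\eta\in(0,1)$. Then $P(T\cap S^{(n)}=\emptyset)\to1$.*

**Theorem 4.** *In Example 2, let $m^2=o(n)$, $m\log d=o(n)$, and $\log n=o(\log d)$. With probability tending to one, the weak predictor is absent from $S^{(n)}$.*

In Theorem 4, $A\asymp m$, $R\asymp n/m$, and $W\asymp n$. If also $\log d=o(m)$, then $n/n^*\to\infty$ and OMP still fails. The term $W$ in (4) therefore cannot be removed.

The constant in (1) is also a barrier for low-degree polynomial tests. Let $\mathbb P$ be the law of Example 1 with $T$ uniformly random. Under $\mathbb Q$, let $y$ have the same marginal law, and let $X$ be an independent matrix with independent standard normal entries.

**Theorem 5.** *In addition to the assumptions of Theorem 3, suppose*

$$\log\frac{A+R}{\phi R}=o(\log d),\qquad D\log n=o\Big(\frac{d_0^2\log d}{A+R}\Big).$$

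*If polynomials $f_n(X,y)$ of degree at most $D$ have variance at most one under both laws, then $E_{\mathbb P}f_n-E_{\mathbb Q}f_n\to0$.*

When $A+R=O(d_0)$, every degree $D=o(n/\log n)$ is allowed. A successful screening rule would distinguish the two laws, by checking its list on $o(n^*)$ fresh observations. Theorem 5 is therefore evidence, though not proof, that efficient methods cannot improve on $n^*$ in this range.

## 5. Conclusion and Future Research

When $LW=o(n^*)$, OMP has the exact worst-case screening threshold (1), and the extended BIC works down to it. For every fixed eigenvalue bound $c>1$, the growth exponents that permit screening are determined apart from their boundary.

Some questions remain. The constant is shown to be exact only when $n\Lambda=d^{o(1)}$. The logarithmic factors in the second-order term, and its dependence on $\phi$, are not claimed to be optimal. Lemma 1 depends on normality, so other designs need a different argument.

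## Appendix

### Proof of Lemma 1

Let $e_0,e_1,\dots$ be the Gram–Schmidt basis of $w,v_{a_1},\dots$, and let $\tilde e_0,\tilde e_1,\dots$ be that of $y,X_{a_1},\dots$. Reveal successively

$$Ge_0,\quad G^\top\tilde e_0,\quad Ge_1,\quad G^\top\tilde e_1,\quad\dots$$

Each query is determined by the earlier answers. Indeed, $r_k\in\mathrm{span}(\tilde e_0,\dots,\tilde e_k)$, so the answers through $G^\top\tilde e_k$ determine $a_{k+1}$.

By induction and independence of orthogonal Gaussian components, the block of $G$ orthogonal to all earlier left and right queries remains conditionally standard Gaussian. Hence the component of $Ge_k$ orthogonal to $\tilde e_0,\dots,\tilde e_{k-1}$ is $\sqrt{\chi_k}\,\tilde e_k$, and

$$G^\top\tilde e_k=\sqrt{\chi_k}\,e_k+(I-\Pi_k)Z_k.$$

After padding with independent normal variables, each $Z_k$ is $N(0,I_{d+1})$ and $\chi_0,Z_0,\chi_1,Z_1,\dots$ are independent.

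The vector $t_kr_k$ is the unique element of $\mathrm{span}(\tilde e_0,\dots,\tilde e_k)$ that has inner product one with $y$ and zero with the selected columns. Its projection on the preceding span is therefore $t_{k-1}r_{k-1}$. So

$$t_kr_k=\sum_{i\le k}\alpha_i\tilde e_i,\qquad t_k=\sum_{i\le k}\alpha_i^2,$$

with $\alpha_0=1/\|y\|$. Orthogonality to $X_{a_k}$ gives

$$\langle v_{a_k},h_{k-1}\rangle+\alpha_k\sqrt{\chi_k}\,\langle v_{a_k},e_k\rangle=0,$$

which proves (6). Moreover,

$$h_k=\sum_{i\le k}\alpha_i\sqrt{\chi_i}\,e_i+\sum_{i\le k}\alpha_i(I-\Pi_i)Z_i. \tag{A.1}$$

Since $\langle h_k,w\rangle=1$ and $h_k\perp v_j$ for $j\in S^{(k)}$, we have $\Pi_kh_k=p_k$. By (A.1), $(I-\Pi_k)h_k=(I-\Pi_k)\sum_{i\le k}\alpha_iZ_i$.

Given all the $\chi_i$ and the earlier increments, $\alpha_kZ_k$ is $N(0,(t_k-t_{k-1})I)$. By the strong Markov property, these increments have the same joint law as the increments $B(t_k)-B(t_{k-1})$ in the recursion (5)–(6). They may thus be identified on an extended space. This proves (5). It also identifies $\psi_k$ with the first sum in (A.1), which gives (7). ∎

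Below, the filtration is generated by all the $\chi_i$ and the past of $B$. Both $S^{(k)}$ and $t_k$ are known at the stopping time $t_{k-1}$. For a unit vector $u$ known at time $t_{l-1}$ and deterministic $t,x>0$, the exponential martingale inequality gives

$$P\Big(\sup_{t_{l-1}\le s\le t}|\langle u,M(s)-M(t_{l-1})\rangle|>\sqrt{2tx}\Big)\le2e^{-x}. \tag{A.2}$$

Here $M$ is held constant after its last time $t_k$.

### Proof of Lemma 2

Put $U=T\setminus S$. The vector $w_S-\sigma v_0$ is a combination of predictors whose coefficients on $U$ are $\beta_U$. Hence $Q_S\ge\phi\|\beta_U\|^2$. The next two bounds in (8) follow from $\|\beta_U\|^2\ge b\|\beta_U\|_1$ and $\|\beta_U\|_1^2\le d_0\|\beta_U\|^2$. Together they give $(\sigma^2+Q_S)/g_S^2\le R+A$.

For the counting statement, let $F(x)=\sum_{j\in T}(2x|\beta_j|-\phi\beta_j^2)_+$. This function increases strictly from $0$ to $\infty$ on $[\phi\beta_{\min}/2,\infty)$, and

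$$Q_S=2g_S\|\beta_U\|_1-Q_S\le F(g_S).$$

Thus $F^{-1}(z)\le g_{S_l}$ for $0<z\le E_l$. Consequently,

$$\theta k\le\sum_{l<k}\frac{E_l-E_{l+1}}{g_{S_l}^2}\le\int_0^\infty\frac{dz}{F^{-1}(z)^2}=\sum_{j\in T}\int_{\phi|\beta_j|/2}^\infty\frac{2|\beta_j|}{x^2}\,dx=4A.\qquad∎$$

### Proof of Theorem 1

Choose $\delta$ small in terms of $\eta$, and then $C_\eta$ large. The letter $C$ denotes absolute constants. Put $K=\min(\lceil5A\rceil,d)$. By (C4), $n$ is large, $A\le n$, and $KL\le6n/C_\eta$.

**Step 1 (a tree of models and three good events).** Call $j$ a *neighbor* of $S$ if $\|\Pi_Sv_j\|^2\ge1/n$. Since $\sum_{j=1}^d\|\Pi_Sv_j\|^2\le\Lambda(|S|+1)$, a set with $|S|<n$ has at most $\Lambda n^2\le e^{2L}$ neighbors. An *$i$-extension* of $S$ is obtained by adding $i$ indices in turn, each a neighbor of the current set. There are at most $e^{2Li}$ of these.

Let $\mathcal G_0$ consist of the integer powers of $1+\delta$ in

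$$\bigcup_{j\in T}\Big[\frac1{4n(\sigma^2+d_0^2\beta_j^2)},\ \frac4{n(\sigma^2+\phi\beta_j^2)}\Big].$$

Let $\mathcal G=\{2^{-i}t:t\in\mathcal G_0,\ 0\le i\le1+\log_2n\}$. Each interval has endpoint ratio at most $16n^2$, so $|\mathcal G|\le n^2$. Let $\bar\Pi_S$ be the projection onto $H_S+\mathbb Rv_0$.

With probability at least $1-1/n$, the following three events hold.

**(E1)** For every $k\le K$, $|\chi_k/n-1|\le\delta$. Every $i$-extension $S$ of $\emptyset$ with $i\le K$ satisfies

$$|\tau_S\mathrm{RSS}(S)/n-1|\le\delta,\qquad \max_{j\in S}\|X_j\|^2\le(1+\delta)n.$$

**(E2)** For all $1\le j\le d$ and $t\in\mathcal G$,

$$\sup_{s\le t}|\langle v_j,M(s)\rangle|\le\sqrt{2t(\log d+4L)}.$$

**(E3)** For all $t\in\mathcal G$, all $l+i\le K$, and all $i$-extensions $S$ of $S^{(l)}$,

$$\sup_{t_{l-1}\le s\le t}\|\bar\Pi_S\{M(s)-M(t_{l-1})\}\|\le C\sqrt{t(i+1)L}.$$

For (E1), the extensions of $\emptyset$ are deterministic and $\tau_S\mathrm{RSS}(S)\sim\chi^2_{n-|S|}$. The failure probability is thus at most $Cn\exp(2LK-\delta^2n/C)$. By (A.2), (E2) fails with probability at most $2n^{-2}$.

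For (E3), the extensions of $S^{(l)}$ are known at time $t_{l-1}$, and all later increments of $M$ are orthogonal to $H_l$. Only a subspace of dimension at most $i+1$ therefore contributes. Apply (A.2) with $x=8(i+1)L$ to a $1/2$-net of its unit sphere with at most $5^{i+1}$ points. Summing over $l$, $i$, $t$, and the extensions gives failure probability at most $Cn^{-5}$.

Work on these events. The following two statements will be proved by induction, for every $k\le K$ with $T\not\subset S^{(k)}$:

- (a) $a_{l+1}$ is a neighbor of $S^{(l)}$ for all $l<k$.
- (b) $\Delta_k:=\|\bar\Pi_kM(t_k)\|\le\delta\tau_k\sqrt{Q_k}$.

Under (a), (E1) gives $nt_k/\tau_k=1+O(\delta)$. Also $\phi\beta_j^2\le Q_k\le d_0^2\beta_j^2$, where $\beta_j$ is the unselected coefficient of largest magnitude. So some $t\in\mathcal G_0$ satisfies

$$t_k\le t\le(1+\delta)t_k. \tag{A.3}$$

**Step 2 (the next index is a neighbor).** Assume (a) and (b) at some $k<K$. By (7), $h_k=p_k+(I-\Pi_k)M(t_k)$. Also $\langle v_0,p_k\rangle=\sigma\tau_k$ and $\|(I-\Pi_k)v_0\|^2=\tau_kQ_k$. Since $\sigma^2\tau_k\le1$,

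$$\sum_{j\in T\setminus S^{(k)}}\beta_j\langle v_j,h_k\rangle=1-\sigma\langle v_0,h_k\rangle\ge\tau_kQ_k-\sigma\sqrt{\tau_kQ_k}\,\Delta_k\ge(1-\delta)\tau_kQ_k.$$

The largest absolute score $\gamma_k$ is therefore at least $(1-\delta)\tau_kg_k$. Put $\ell=\log d+C_\eta L/4$. By (8) and (C4),

$$\frac{\gamma_k^2}{t_k}\ge(1-C\delta)\frac n{A+R}\ge(2+\eta)\ell. \tag{A.4}$$

Subtracting the bound (E2) at the time (A.3) gives

$$|\langle v_{a_{k+1}},\psi_k\rangle|\ge\big(\sqrt{2+\eta}-\sqrt{2+2\delta}\big)\sqrt{t_k\ell}\ge\sqrt{2t_k}.$$

But $\psi_k\in H_k$ and $\|\psi_k\|^2\le2nt_k$. Hence $a_{k+1}$ is a neighbor of $S^{(k)}$.

Now (E1) bounds the norm of the new column, and so

$$\mathrm{RSS}_k-\mathrm{RSS}_{k+1}\ge\frac{\gamma_k^2}{(1+\delta)nt_k^2}\ge(1-C\delta)ng_k^2\ge\frac{n\phi^2b^2}2. \tag{A.5}$$

**Step 3 (control of the selection bias).** Assume (a) at $k$, and (A.5) at all earlier steps. Take $t$ from (A.3). By (8),

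$$\frac1{\tau_kQ_k}=1+\frac{\sigma^2}{Q_k}\le1+\phi R.$$

Event (E3) with $l=0$ gives $\Delta_k^2\le C\tau_kAL/n$. By (C4), this proves (b) if $Q_k\ge\sigma^2$ or $A\le R$.

Suppose instead that $Q_k<\sigma^2$ and $A>R$. Then $R\ge\phi R>1$ and $1/t\le Cn\sigma^2$. Put $N=\lceil\log_2(A/R)\rceil$, which is at most $1+\log_2n$. For $0\le i<N$, let $l_i$ be the least $l$ with $t_l>2^{-i-1}t$. Set $l_{-1}=k+1$ and $l_N=0$. Then

$$M(t_k)=\sum_{i=0}^N\big\{M(t_{l_{i-1}-1})-M(t_{l_i-1})\big\},\qquad t_{l_{i-1}-1}\le2^{-i}t.$$

For $i<N$, (A.5) gives

$$(k-l_i)\,n\phi^2b^2/2\le\mathrm{RSS}_{l_i}<2^{i+1}/t,$$

so $k-l_i\le C2^iR$. The same bound holds for $i=N$, because $k\le6A$.

By (a), $S^{(k)}$ is a $(k-l_i)$-extension of $S^{(l_i)}$. Apply (E3) at the time $2^{-i}t$. After projection by $\bar\Pi_k$, each summand has norm at most $C\sqrt{tRL}$. Therefore

$$\frac{\Delta_k^2}{\tau_k^2Q_k}\le\frac{C(N+1)^2\phi R^2L}n\le\frac{CLW}n\le\delta^2.$$

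This proves (b). Since (a) is vacuous at $k=0$, Steps 2 and 3 complete the induction.

**Step 4 (the number of steps).** Suppose $T\not\subset S^{(K)}$. Then $K<d$, so $K=\lceil5A\rceil$. For $l<K$ we have $\Pi_lp_K=p_l$, and hence

$$\|p_K-p_l\|^2=\tau_K-\tau_l\le\tau_K\tau_lQ_l.$$

The function $Q/(\sigma^2+Q)$ is increasing, so (b) gives $\Delta_K^2\le\delta^2\tau_K\tau_lQ_l$. By (7),

$$\psi_K-\psi_l=p_K-p_l-(\Pi_K-\Pi_l)M(t_K).$$

It follows that

$$(1-\delta)n(t_K-t_l)\le\|\psi_K-\psi_l\|^2\le(1+\delta)^2\tau_K\tau_lQ_l.$$

Dividing by $t_Kt_l$ and using (E1) gives $\mathrm{RSS}_l-\mathrm{RSS}_K\le(1+C\delta)nQ_l$.

Apply Lemma 2 with $E_l=(\mathrm{RSS}_l-\mathrm{RSS}_K)/\{(1+C\delta)n\}$. By (A.5), one may take $\theta=1-O(\delta)$. Then $K\le4A/\theta<5A$, a contradiction. ∎

### Proof of Theorem 2

Work on the same events. While $T\not\subset S^{(k)}$, (A.4) and (A.5) give

$$\log\frac{\mathrm{RSS}_k}{\mathrm{RSS}_{k+1}}\ge t_k(\mathrm{RSS}_k-\mathrm{RSS}_{k+1})\ge\frac{(2+\eta)\ell}{(1+\delta)n}>\frac{2\log d+\log n}n.\qquad∎$$

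### Proof of Lemma 3

For a fixed unit vector $u\in\mathbb R^n$ and large $d$, the normal tail estimate gives

$$P\Big(\max_{j\notin J}|X_j^\top u|<(1-\eta/4)\sqrt{2\log d}\Big)\le\exp(-d^{\eta/4}).$$

The unit sphere has a $1/n$-net with at most $(3n)^n=\exp(d^{o(1)})$ points. Also $\max_j\|X_j\|\le\sqrt n+2\sqrt{\log d}$ with probability tending to one. So the lower bound holds for all unit vectors simultaneously, with $\eta/2$ in place of $\eta/4$. In particular, with probability tending to one,

$$\max_j|\langle v_j,h_k\rangle|\ge(1-\eta/2)\sqrt{2t_k\log d}\qquad\text{for all }k<n. \tag{A.6}$$

From step $k_0$, run an auxiliary version of (5)–(6) that maximizes only over $j\notin J$. Denote its times by $t_k'$. Each added vector is orthogonal to the current space $H_k$, so $p_k=p_{k_0}$. An unselected $j\notin J$ has score $\langle v_j,B(t_k')\rangle$. The times $t_k'$ thus depend only on the information at time $t_{k_0}$ and on the coordinates of $B$ along the predictors outside $J$.

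For $j\in J$, the auxiliary score is

$$\langle v_j,h_{k_0}\rangle+\langle(I-\Pi_{k_0})v_j,\ B(t_k')-B(t_{k_0})\rangle.$$

The direction $(I-\Pi_{k_0})v_j$ is orthogonal to every predictor outside $J$. Conditionally on the information just described, the second term is therefore centered normal with variance at most $t_k'$. By a union bound, with probability tending to one it is at most $2\sqrt{t_k'\log(n|J|)}$ in absolute value for all $j\in J$ and $k<n$.

Under the hypothesis, every auxiliary score in $J$ is then at most $(1-\eta+o(1))\sqrt{2t_k'\log d}$ in absolute value. By (A.6) and induction, the true path coincides with the auxiliary one. ∎

### Proof of Theorem 3

For $j\in T$, (5) and (6) give

$$\frac{\langle v_j,h_0\rangle}{\sqrt{t_0}}=\sqrt{\frac{\chi_0}{A+R}}+N_j,$$

where $N_j$ is centered normal with variance at most one. Now $\chi_0/n\to1$ in probability and $\max_{j\in T}|N_j|=o_P(\sqrt{\log d})$. So Lemma 3 applies with $k_0=0$ and $\eta/3$ in place of $\eta$. ∎

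### Proof of Theorem 4

Constants in this proof may depend on $q$. The *schedule* selects $u_0$ first. For $i=1,\dots,m$ in turn, it then selects one twin of block $i$, followed by $u_{(i-1)q+1},\dots,u_{iq}$. It ends at step $k_*=1+m(q+1)$.

**Step 1 (OMP follows the schedule).** Consider the ideal scores $\langle v_j,w_S^0\rangle$ in units of $\kappa m^{-1/2}$, where $w^0_S$ is the population residual of $w^0$.

Initially $u_0$ has score $1/\kappa$, and all other scores lie in $[0,1-3\rho]$. At the start of a block, its twins have score $1+\rho$ and all other scores lie in $[0,1]$.

Now suppose one twin has been selected and $r\ge1$ chain predictors of its block remain. Put $\omega_r=\omega/(r\vartheta^2+\omega)$, which lies in $[\omega,1]$. Projecting out that twin leaves coefficient $m^{-1/2}\omega_r$ on each remaining $f_l$ of the block. The scores are:

- $\omega_r$ for the next chain predictor;
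- $(1-\rho)r\vartheta\omega_r\le(1-\rho^2)\omega_r$ for the other twin;
- between $0$ and $1+\rho-4\rho\omega<\omega$ for all later chain predictors and twins;
- zero for earlier twins, and $O(m^{-1/2})$ for the weak predictor.

More precisely, the weak predictor has absolute score at most $\rho(1+\rho)\omega_r/(\kappa\sqrt{\omega m})<\omega_r/2$. So the scheduled choice wins by a fixed margin, apart from the tie between twins.

There are $2^{O(m)}$ subsets $S$ of $J$. Uniformly over them, $\tau_S\asymp1$, $\tau_S\le1$, and

$$\tau_S\mathrm{RSS}(S)/n=1+O_P(\sqrt{m/n}). \tag{A.7}$$

With probability tending to one, $t_k\le2/n$ for as long as $S^{(k)}\subset J$.

On $[0,2/n]$, the projection of $B$ on the span of $v_0$ and the predictors in $J$ has norm $O_P(\sqrt{m/n})$. Its other coordinates are uniformly $O_P(\sqrt{\log d/n})$. These two bounds and $\beta_*$ are all of smaller order than $m^{-1/2}$. By (5) and induction, OMP follows the schedule with probability tending to one.

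**Step 2 (the choice between twins).** Let $k_i=1+(i-1)(q+1)$. At that step both twins of block $i$ have positive scores, and $z_i'\perp H_{k_i}$. So OMP chooses the twin with sign

$$s_i=\mathrm{sign}\langle z_i',B(t_{k_i})\rangle.$$

For the distributional calculation, run (5)–(6) with the schedule and this sign rule imposed. This run agrees with OMP with probability tending to one. In it, $t_{k_i}$ does not depend on the coordinates of $B$ along $z_l'$ for $l\ge i$. Hence the variables $\langle z_i',B(t_{k_i})\rangle/\sqrt{t_{k_i}}$ are independent standard normal.

By (A.7), $t_{k_i}=\theta_i\{1+O_P(\sqrt{m/n})\}$ uniformly in $i$. The increments after selection contribute

$$m^{-1/2}\sum_is_i\langle z_i',B(t)-B(t\wedge t_{k_i})\rangle,$$

a martingale with quadratic variation at most $t$. Since $m/n=o(n^{-1/2})$, it follows that

$$\frac1{\sqrt m}\sum_is_i\langle z_i',B(t_{k_*})\rangle=\frac1{\sqrt m}\sum_i\sqrt{\frac{2\theta_i}\pi}+O_P(n^{-1/2}). \tag{A.8}$$

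**Step 3 (cancellation).** At step $k_*$, the selected predictors span all the $f_l$ and all the $z_i^{s_i}$. Let $\tilde v_j$ be the component of $v_j$ orthogonal to this span. By (5),

$$\langle v_j,h_{k_*}\rangle=\tau_{k_*}\{1-\langle w_{k_*},B(t_{k_*})\rangle\}\langle\tilde v_j,w\rangle+\langle\tilde v_j,B(t_{k_*})\rangle.$$

The factor multiplying $\langle\tilde v_j,w\rangle$ is $1+O_P(\sqrt{m/n})$.

For the weak predictor, $\langle\tilde v_*,w\rangle=\varpi\beta_*$ and

$$\tilde v_*=\bar v-\lambda m^{-1/2}\sum_is_iz_i',$$

where $\bar v$ is deterministic and $\|\bar v\|\le1$. By (A.8) and the definition of $\beta_*$, the leading terms cancel. Its score is $O_P(n^{-1/2})$.

For an unselected twin of block $i$, $\tilde v_j\in\mathrm{span}(z_i,z_i')$ and $\langle\tilde v_j,w\rangle=O(\beta_*/\sqrt m)$. These scores are uniformly $O_P(\sqrt{\log n/n})$. Since $t_{k_*}\asymp1/n$, Lemma 3 applies with $k_0=k_*$. ∎

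### Proof of Theorem 5

Condition on $y$ and rotate the observations so that $y$ points along the first axis. For fixed $y$, this preserves the degree of $f_n$ in $X$.

Under $\mathbb P$, given $T$ and $y$, the rows of $X_T$ are independent with covariance $I+V$, where

$$V=aI-\Big(a+\frac1{A+R}\Big)\mathbf 1\mathbf 1^\top,\qquad a=\frac{1-\phi}{d_0-1}.$$

The first row has mean $\sqrt{\chi_0/(A+R)}\,\mathbf 1$, and the other rows are centered. Put $\lambda_0=\phi R/(A+R)$, the least eigenvalue of $I+V$. Every principal submatrix $V_O$ of size $r\ge1$ satisfies

$$\|V_O\|<1,\qquad \det(I+V_O)\ge\lambda_0,\qquad \mathrm{tr}\,V_O^2\le4r^2/d_0^2.$$

The event $\mathcal A_T=\{\max_{j\in T}X_{1j}^2\le(2-\eta)\log d\}$ has $\mathbb P$-probability tending to one. Let $\ell_T$ and $\mathcal L_T$ be the likelihood ratios, relative to $\mathbb Q$, of the first row and of the remaining rows. Let $\mathcal L_T^{\le D}$ be the projection of $\mathcal L_T$ on polynomials of degree at most $D$. Define

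$$Z=E_T\big[\ell_T1_{\mathcal A_T}\mathcal L_T^{\le D}\big].$$

Then $E_{\mathbb Q}Z\to1$ and $E_{\mathbb P}[f_n1_{\mathcal A_T}]=E_{\mathbb Q}[f_nZ]$.

Expand $E_{\mathbb Q}Z^2$ over independent supports $T,T'$, with $O=T\cap T'$ and $r=|O|$. Each term is the product of a first-row factor and a factor from the other rows. For $r=0$ this product is at most one.

For $r\ge1$, keep the truncation only on $O$ and integrate out the other coordinates. The first-row factor is at most the supremum of the marginal likelihood ratio $\ell_O$ on the truncated region. This is at most $\lambda_0^{-1/2}d^{(1-\eta/2)r}$.

The second factor equals $\|\mathcal L_O^{\le D}\|^2$, by orthogonality of Hermite polynomials. Mehler's formula and a Gaussian integral give, for $0<z\le1$,

$$\sum_{j\ge0}z^{j/2}\|\mathcal L_O^{=j}\|^2=\det(I-zV_O^2)^{-(n-1)/2},$$

where $\mathcal L_O^{=j}$ is the Hermite component of degree $j$. When $z\|V_O\|^2\le1/2$, the second factor is therefore at most

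$$z^{-D/2}\exp(4nzr^2/d_0^2).$$

Take $z=1$ if $r\le\eta d_0^2/\{32(A+R)\}$, which forces $r\le d_0/32$. Otherwise take $z=1/n$. In both cases the bound is at most $d^{\eta r/4}$ for large $n$.

An overlap of size $r$ has probability at most $(d_0^2/d)^r$. Hence

$$E_{\mathbb Q}Z^2\le1+\lambda_0^{-1/2}\sum_{r\ge1}(d_0^2d^{-\eta/4})^r=1+o(1).$$

Center $f_n$ under $\mathbb Q$. By the Cauchy–Schwarz inequality, $E_{\mathbb P}[f_n1_{\mathcal A_T}]=o(1)$ and $|E_{\mathbb P}[f_n1_{\mathcal A_T^c}]|\le o(1)(1+|E_{\mathbb P}f_n|)$. Thus $E_{\mathbb P}f_n\to0$. ∎

### Proofs of the Corollaries

Corollary 1 follows from Theorem 1, applied with $\eta/2$, and Theorem 3. Note that $LW=o(n^*)$ implies $\log n=o(\log d)$.

For Corollary 2 with $\zeta<1$, take $\phi=1/c$, $\Lambda=c$, and $b=\sigma\nu_\beta n^{-\xi_{\min}}$. Then $n^*+LW=O(n^\zeta\log^3n)=o(n)$, so Theorem 1 applies.

For $\zeta>1$, take $\sigma=1$ and $d=\lfloor\exp(\nu n^\xi)\rfloor$. If $\xi+\max(\xi_0,2\xi_{\min})>1$, apply Theorem 3 with $\phi=1$, $d_0=\lfloor\nu n^{\xi_0}\rfloor$, and $b=\nu_\beta n^{-\xi_{\min}}$.

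Otherwise one can choose $\mu$ with

$$0<1-2\xi_{\min}<\mu<\min(\xi_0,1/2).$$

Take Example 2 with $m=\lceil n^\mu\rceil$ and $q$ large. For large $n$ it belongs to the stated class. Since $2\mu<1$ and $\mu+\xi<1$, Theorem 4 applies. ∎
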